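\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}

\title{\textbf{Optimal Joint Measurement and Single-Copy Shadow Tomography of Almost Commuting Observables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

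\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $m$ observables of a $d$-dimensional system can be measured together, on one copy of an unknown state, when their pairwise commutators have norm at most $\gamma$. For all $m$ and $d$, the worst-case mean squared error per observable is $\Theta(\gamma\min\{m,\log d\})$. Thus \emph{any number} of observables on $q$ qubits can be measured together once $\gamma\ll 1/q$, whereas the earlier guarantee of Hastings needed $\gamma\ll 1/m$. The measurement also leaves every expected value nearly unchanged. The matching lower bound is built from sum-of-squares pseudo-solutions to unsatisfiable parity equations, and shows that the bound of Hastings is the best possible dimension independent one. We also show that shadow tomography with single-copy measurements has sample complexity $\epsilon^{-2}+m\min\{\gamma/\epsilon^2,\gamma^2/\epsilon^4\}$, up to a factor $O(\log m\log d)$.
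\end{abstract}

\section{Introduction}

Suppose we are given $m$ random variables on a common sample space, and one sample from an unknown distribution. We can evaluate all $m$ of them on that sample. This is why their means can be estimated to additive error $\epsilon$ from only $O(\log m/\epsilon^2)$ samples.

In the quantum case, the random variables are replaced by Hermitian operators $M_1,\dots,M_m$ on $\C^d$, and the distribution by a state $\rho$. Estimating all the \emph{shadows} $\E_\rho[M_j]=\Tr[\rho M_j]$ is the shadow tomography problem of Aaronson \cite{Aar}. If the $M_j$ commute, then the classical argument applies unchanged. If they do not, then the uncertainty principle forces some error on any attempt to read all of them from one copy. This leads to the following question:
\begin{center}
\textit{Given that $\norm{[M_i,M_j]}\le\gamma$ for all $i,j$, how accurately can $M_1,\dots,M_m$ be measured together on a single copy of an unknown state?}
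\end{center}
A \emph{joint measurement} is a POVM $\{E_x\}$ whose outcomes are vectors $x\in\R^m$. We use the standard root mean square error \cite{AK,Oza03}, given by
\begin{equation}\label{eq_err}
\err_j(\rho)^2=\sum_x\Tr\big[\rho\,(x_j-M_j)E_x(x_j-M_j)\big].
\end{equation}
If $M_j$ has the definite value $a$ in $\rho$, this is just $\E[(x_j-a)^2]$. For any state, $\err_j(\rho)$ bounds the bias $|\E[x_j]-\E_\rho[M_j]|$.

For two observables, the answer is of order $\sqrt\gamma$, as for position and momentum \cite{AK}. The difficulty lies in having many observables, and we first recall what is known about that.

Hastings \cite{Has} measured the observables one after another, each with some noise. The disturbances add up, and the resulting squared error is $O(m\gamma)$. For projectors, Chao, Reichardt, Sutherland and Vidick \cite{CRSV} showed that moving each one by $O(m\gamma)$ makes them commute exactly. For observables of norm $1$, neither result says anything once $m\gg1/\gamma$.

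Later, Sinha \cite{Sin} analyzed noisy measurements by following only their effect on expected values, which he called \emph{gentleness in shadows}. This gave a dimension independent shadow tomography algorithm using $O(\sqrt m\log m/\epsilon^2)$ copies. He also showed that small commutators help: at constant accuracy, his bound drops to $\tilde O(1+\sqrt{m\gamma})$. This again reaches the classical rate at $m\approx1/\gamma$, and the algorithm carries quantum memory from copy to copy.

The general sample complexity has since been improved to $O(\sqrt m/\epsilon^2)$ \cite{COPW} and then to $O(\log^2m/\epsilon^2)$ \cite{JHL,GPSTW}, and Li \cite{Li} obtained a polylogarithmic bound in polynomial time. All of these algorithms measure many copies jointly, so they do not tell us what one copy can reveal. With single-copy measurements, arbitrary observables in high dimension need a number of copies nearly linear in $m$ \cite{CCHL}. So, is $1/\gamma$ really the limit on how many observables one copy can serve?

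If the dimension is unrestricted, it is. However, a hard instance needs $\Omega(1/\gamma)$ qubits, and on fewer qubits there is no limit at all.

\begin{theorem}\label{thm_main}
Let $m,d\ge2$, let $\gamma>0$, and put $q=\min\{m,\log_2d\}$.
\begin{itemize}
\item[(a)] Let $M_1,\dots,M_m$ be Hermitian operators on $\C^d$ with $\norm{[M_i,M_j]}\le\gamma$, and let $p$ be any probability distribution on $[m]$. There is a joint measurement such that, for every state $\rho$,
\[\sum_jp_j\,\err_j(\rho)^2=O(\gamma q).\]
It can be implemented so that, averaged over its outcomes, every shadow $\E_\rho[M_j]$ changes by $O(\sqrt{\gamma q})$.
\item[(b)] There are Hermitian $M_1,\dots,M_m$ on $\C^d$ with $\norm{[M_i,M_j]}\le\gamma$ such that, for every joint measurement, some state $\rho$ has
\[\frac1m\sum_j\err_j(\rho)^2=\Omega(\gamma q).\]
\end{itemize}
All hidden constants are absolute. In particular, they do not depend on the norms $\norm{M_j}$.
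\end{theorem}

The proof of (b) only counts errors on observables that have a definite value in $\rho$, so it does not depend on how error is defined for superpositions. When $\gamma q\le1/2$, the observables can be taken to be POVM elements.

If the state is known, for instance as the average state of a prior, then the average over $j$ can be dropped. This locates the point at which a family of observables stops having a classical description.

\begin{corollary}\label{cor_classical}
Let $M_1,\dots,M_m$ be as in Theorem \ref{thm_main}(a), and fix a state $\rho$. There is a joint measurement with $\err_j(\rho)=O(\sqrt{\gamma\log d})$ for every $j$. If all $\norm{M_j}\le1$, then its outcome $x$ lies in $[-1,1]^m$, and for every $k$ and all $j_1,\dots,j_k$,
\[\big|\Tr[\rho M_{j_1}\cdots M_{j_k}]-\E[x_{j_1}\cdots x_{j_k}]\big|=O\big(k\sqrt{\gamma\log d}\big).\]
Conversely, for all large $d$ there are observables of norm at most $1$ with $\gamma=O(1/\log d)$, and a state, such that every distribution on $[-1,1]^m$ misses some third moment by at least $1/2$.
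\end{corollary}

We also settle, up to logarithms, how much small commutators help in shadow tomography when there is no quantum memory.

\begin{theorem}\label{thm_shadow}
Let $m,d\ge2$, $0<\gamma\le1$, $0<\epsilon\le1/10$ and $0<\delta\le1/3$. Consider shadow tomography with error $\epsilon$ and failure probability $\delta$, for POVM elements $M_1,\dots,M_m$ on $\C^d$ with $\norm{[M_i,M_j]}\le\gamma$.
\begin{itemize}
\item[(a)] It can be solved by non-adaptive single-copy measurements on
\[n=O\left(\Big(\frac1{\epsilon^2}+m\min\Big\{\frac{\gamma\sqrt{\log d}}{\epsilon^2},\frac{\gamma^2\log d}{\epsilon^4}\Big\}\Big)\log\frac m\delta\right)\ \text{copies}.\]
\item[(b)] If $d\ge m^2$, then in the worst case even adaptive single-copy measurements need
\[n=\Omega\left(\frac1{\epsilon^2}+m\min\Big\{\frac\gamma{\epsilon^2},\frac{\gamma^2}{\epsilon^4}\Big\}\right)\ \text{copies}.\]
\end{itemize}
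\end{theorem}

So at constant accuracy, the classical rate survives without memory up to $m\approx1/(\gamma^2\log d)$. We do not know whether the factors of $\log d$ in (a) are necessary.

The idea behind Theorem \ref{thm_main}(a) is to never measure most of the observables. We maintain a classical guess for all their values, and coherently test the guess on the one copy we have. A rejection names an observable on which the guess was wrong, and online learning then improves the guess. This is the template of \cite{Aar,ACHKN,BO}, where the number of mistakes is small because a fixed state $\rho$ explains all of them. We have no such state, since each test may collapse our only copy. What we show is that the \emph{final} state explains all the mistakes, because later tests are gentle towards the values fixed by earlier ones. The procedure manipulates $d\times d$ matrices classically, and we make no claim of computational efficiency for it.

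For the lower bound, we start from a system of parity equations that is far from satisfiable, but looks satisfiable to polynomials of linear degree. We turn it into matrices with commutators $O(1/m)$, for which an accurate joint measurement would output an assignment that satisfies nearly all equations.

We close with a remark on the many-copy algorithms. The sample means of POVM elements over $n$ copies have commutators of norm at most $1/n$. By Theorem \ref{thm_main}(b), this fact alone allows the joint measurement of only $O(n)$ of them to small constant error. So the gains of \cite{Sin,JHL,GPSTW} cannot be explained just by the sample means being almost commuting.

\paragraph{Other related works:} Two almost commuting Hermitian matrices are within $O(\sqrt\gamma)$ of commuting ones \cite{KS}, but three need not be near commuting ones at all \cite{Dav}. For a fixed list of sample means they are \cite{Oga,Her}. Exact joint measurement trade-offs for special families appear in \cite{MFP,Sharp}. The algorithm of Li \cite{Li} also works with a squared loss chosen by online learning, which it protects during weak measurements of many copies. Our lower bound is closest to the work of Coudron and Vidick \cite{CV}, who round level $k$ of a semidefinite hierarchy for nonlocal games to operators with commutators $O(1/\sqrt k)$; see also \cite{Oza13}.

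\section{Preliminaries}

\paragraph{Quantum information notation.} We write $\norm\cdot$ for the operator norm and for the norm of a vector, and $\norm\cdot_1,\norm\cdot_2$ for the trace and Frobenius norms. A POVM element is an operator $0\le M\le I$. Entropies are in nats. Throughout, $\norm{[M_i,M_j]}\le\gamma$ for all $i,j$. Sums over continuous outcomes are to be read as integrals.

An \emph{instrument} is a family of $d\times d$ matrices $\{K_o\}$ with $\sum_oK_o^\dagger K_o=I$. It is \emph{partial} if the sum is only at most $I$. Its \emph{dilation} is the contraction $V=\sum_o\ket o\otimes K_o$, and its \emph{disturbance} is
\[\Delta=\max_i\norm{(I\otimes M_i)V-VM_i}.\]
Equivalently, $\Delta$ is the least number such that $\sum_o\norm{[M_i,K_o]\psi}^2\le\Delta^2\norm\psi^2$ for all $i$ and $\psi$. Dropping some outcomes does not increase it.

An instrument that reports $x(o)\in\R^m$ on outcome $o$ defines a joint measurement. We will use both its error and its \emph{residual}, which compares the report with the state left behind:
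\[\err_j(\rho)^2=\sum_o\norm{K_o(x_j(o)-M_j)\sqrt\rho}_2^2,\qquad \res_j(\rho)^2=\sum_o\norm{(x_j(o)-M_j)K_o\sqrt\rho}_2^2.\]

\begin{lemma}\label{lem_basic}
\begin{enumerate}
\item For an instrument with disturbance $\Delta$, we have $\err_j(\rho)\le\res_j(\rho)+\Delta$. Averaged over the outcomes, each shadow changes by at most $\Delta$.
\item Suppose a partial instrument with disturbance $\Delta_1$ is followed by another, which may depend on the first outcome and always has disturbance at most $\Delta_2$. The composition has disturbance at most $\Delta_1+\Delta_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $\err_j$ is the triangle inequality. The change in a shadow is the expected value of $V^\dagger\big((I\otimes M_j)V-VM_j\big)$. For the second part, write $[M_i,LK]=[M_i,L]K+L[M_i,K]$ and use that dilations are contractions.
\end{proof}

\paragraph{Technical lemmas.} The following two facts are standard. The second is the regret bound for matrix multiplicative weights \cite{ArK,ACHKN}.

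\begin{lemma}\label{lem_lip}
Let $f:\R\to\C$ be smooth, with $f'$ compactly supported. There is a constant $c_f$ such that, for all Hermitian $A,B$ and every matrix $V$ of matching shape,
\[\norm{f(B)V-Vf(A)}\le c_f\norm{BV-VA}.\]
\end{lemma}
\begin{proof}
Differentiating $e^{\ii sB}Ve^{\ii(t-s)A}$ in $s$ gives
\begin{equation}\label{eq_exp}
\norm{e^{\ii tB}V-Ve^{\ii tA}}\le|t|\norm{BV-VA}.
\end{equation}
Write $f'(y)=\int g(t)e^{\ii ty}dt$ with $g$ integrable. Then $f(y)=f(0)+\int g(t)\frac{e^{\ii ty}-1}{\ii t}dt$, so we can take $c_f=\int|g|$.
\end{proof}

\begin{lemma}\label{lem_mmw}
Let $F_1,\dots,F_T$ be Hermitian operators on $\C^d$ of norm at most $1$, with $T\ge8\ln d$. Let $\omega_t$ be the state proportional to $\exp(\frac12\sum_{s<t}F_s)$. If $\Tr[\omega_tF_t]=0$ for all $t$, then $\frac1T\sum_tF_t\le\frac12I$.
\end{lemma}
\begin{proof}
We have $e^{F_t/2}\le\cosh(1/2)I+\sinh(1/2)F_t$. By the Golden--Thompson inequality, each step therefore multiplies $\Tr\exp(\frac12\sum_sF_s)$ by at most $\cosh(1/2)\le e^{1/8}$. So the largest eigenvalue of $\sum_tF_t$ is at most $2\ln d+T/4\le T/2$.
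\end{proof}

\paragraph{Parity equations.} The degree of a function on $\{\pm1\}^N$ is the degree of its multilinear expansion. We use the sum-of-squares lower bound for random 3XOR.

\begin{lemma}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{lem_sos}
There are absolute constants $\alpha\in(0,1/2)$ and $\ell\in\mathbb N$ such that, for all large enough $N$, there is a list of $L=\ell N$ equations of the form $z_uz_vz_y=b$, each with three distinct variables and a sign $b$, with the following properties.
\begin{itemize}
\item Every $z\in\{\pm1\}^N$ violates at least $L/4$ of the equations.
\item There is a linear functional $\pE$ on the real functions on $\{\pm1\}^N$ such that $\pE[1]=1$, $\pE[f^2]\ge0$ whenever $\deg f\le\alpha N$, and $\pE[z_uz_vz_y]=b$ for every equation.
\end{itemize}
\end{lemma}

\section{The Algorithm}\label{sec_alg}

\subsection{Main Idea}

Reading one observable to resolution $w$ disturbs the others by about $\gamma/w$. So we can afford about $w^2/\gamma$ readings before the disturbance reaches $w$. Spending one reading on each observable gives $w^2\approx m\gamma$.

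The same disturbance also pays for a more useful operation. An operator of the form $\sum_j\sqrt{p_j}\,\ket j\otimes(M_j-\mu_j)$ commutes with each $M_i$ up to $\gamma$, however large $m$ is. Using it, we can test whether a guess $\mu\in\R^m$ has root mean square error above $w$, and if so, sample an index $j$ that is responsible. We then learn on which side of $\mu_j$ the value of $M_j$ lies.

If each $\mu_j$ is a median of $M_j$ in a hypothesis state, then each rejection should rule out about half of the hypothesis. So we expect $O(\log d)$ tests to be enough, which gives $w^2\approx\gamma\log d$.

\subsection{Measuring the observables one at a time}\label{sec_gauss}

We first recall the bound $O(m\gamma)$ of \cite{Has}, using the Gaussian pointer described in \cite[Section 3.1]{Sin}. The \emph{Gaussian measurement} of $M$ with width $w$ is the instrument
\[K_x=(2\pi w^2)^{-1/4}\exp\big(-(x-M)^2/4w^2\big),\qquad x\in\R.\]
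Its outcome is distributed as an exact measurement of $M$ plus independent $\mathcal N(0,w^2)$ noise, and $\int(x-M)^2K_x^2\,dx=w^2I$.

After a Fourier transform of the outcome register, its dilation maps $\psi$ to the function $\xi\mapsto\sqrt{\nu(\xi)}\,e^{-\ii\xi M}\psi$, where $\nu$ is the density of $\mathcal N(0,1/4w^2)$. So if the outcome is ignored, the state evolves by
\begin{equation}\label{eq_kick}
\sigma\mapsto\E_{\xi\sim\nu}\big[e^{-\ii\xi M}\sigma e^{\ii\xi M}\big].
\end{equation}
For $M=M_j$, Equation \ref{eq_exp} also shows that the disturbance is at most $\gamma/2w$.

Now measure $M_1,\dots,M_m$ in this way, in order. The total disturbance is at most $m\gamma/2w$. The steps after the $j$th do not affect $\err_j$, and right after the $j$th step we have $\res_j=w$. By Lemma \ref{lem_basic}, $\err_j(\rho)\le w+m\gamma/2w$ for every $j$ and $\rho$. Taking $w=\sqrt{m\gamma}$ proves Theorem \ref{thm_main}(a) when $m\le\log_2d$. The rest of this section proves the bound $O(\gamma\log d)$.

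\subsection{Testing a guess}\label{sec_test}

Fix two smooth real functions once and for all:
\begin{itemize}
\item an odd nondecreasing $\theta$, with $\theta(y)=\pi/2$ for $y\ge1$;
\item a compactly supported $\chi$, with $|\chi|\le2$ and $\chi(y)=y$ on $[-1,1]$.
\end{itemize}
Put $h(y)=y-\chi(y)$, which vanishes on $[-1,1]$. Put $s_\pm(y)=\cos(\theta(y)/2\mp\pi/4)$. Then $s_+^2+s_-^2=1$, the function $s_+$ vanishes for $y\le-1$, and $s_-$ vanishes for $y\ge1$.

Given a guess $\mu\in\R^m$ and a width $w$, let $Y_j=(M_j-\mu_j)/w$. On $\C^{m+1}\otimes\C^d$, define
\[G=\sum_{j=1}^m\sqrt{p_j}\,\big(\ketbra j0+\ketbra0j\big)\otimes h(Y_j).\]
The procedure $\mathrm{Test}(\mu,w)$ prepares an ancilla in $\ket0$, applies $e^{\ii\theta(G)}$, and measures the ancilla. On outcome $0$, it \emph{accepts}. On outcome $j\ge1$, it applies the instrument $\{s_+(Y_j),s_-(Y_j)\}$ and \emph{rejects} with the label $(j,\pm)$. Call the resulting operators $K_{\rm acc}$ and $K_{j,\pm}$.

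\begin{lemma}\label{lem_test}
There is an absolute constant $c_1$ such that the following hold.
\begin{enumerate}
\item For every $\psi$, we have $\sum_jp_j\norm{(M_j-\mu_j)K_{\rm acc}\psi}^2\le9w^2\norm{K_{\rm acc}\psi}^2$.
\item The operator $F=\pm\sin\theta(Y_j)$ satisfies $FK_{j,\pm}=K_{j,\pm}$.
\item The test has disturbance at most $c_1\gamma/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $G^2$ preserves $\ket0\otimes\C^d$, and acts there as $H=\sum_jp_jh(Y_j)^2$. The function $\cos\theta$ is even, and $\sin\theta(y)=y\,\zeta(y^2)$ for some function $\zeta$. Hence
\[K_{\rm acc}=\cos\theta(\sqrt H),\qquad K_{j,\pm}=\ii\sqrt{p_j}\;s_\pm(Y_j)\,h(Y_j)\,\zeta(H).\]

Since $\cos\theta$ vanishes on $[1,\infty)$, the vector $\phi=K_{\rm acc}\psi$ satisfies $\sum_jp_j\norm{h(Y_j)\phi}^2\le\norm\phi^2$. As $\norm{Y_j-h(Y_j)}\le2$, the first claim follows from the triangle inequality.

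The function $s_\pm h$ vanishes unless $\pm y\ge1$, and there $\pm\sin\theta(y)=1$. This is the second claim.

For the third, Lemma \ref{lem_lip} gives $\norm{[h(Y_j),M_i]}\le(1+c_\chi)\gamma/w$. The operator $[G,I\otimes M_i]$ consists of two off-diagonal blocks, the column $\sum_j\sqrt{p_j}\ket j\otimes[h(Y_j),M_i]$ and minus its adjoint. So
\begin{equation}\label{eq_G}
\norm{[G,I\otimes M_i]}\le\Big(\sum_jp_j\Big)^{1/2}(1+c_\chi)\frac\gamma w.
\end{equation}
Now apply Lemma \ref{lem_lip} to $e^{\ii\theta}$ for the first stage of the test, and to $s_\pm$ for the second. Each stage has disturbance $O(\gamma/w)$, and these add by Lemma \ref{lem_basic}.
\end{proof}

\subsection{The algorithm for many observables}

Let $c_2\ge1$ be a constant for which Lemma \ref{lem_lip} holds with $f=\sin\theta$, and set
\[T=\lceil8\ln d\rceil,\qquad w_0=\sqrt{8c_1c_2T\gamma}.\]

\begin{algorithm}[ht]
\caption{Joint measurement of one copy}\label{alg_main}
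\begin{algorithmic}[1]
\FOR{$e=0,1,2,\dots$}
\STATE $w\gets2^ew_0$
\FOR{$t=1$ to $T$}
\STATE $\omega_t\gets$ the state proportional to $\exp(\frac12\sum_{s<t}F_s)$
\STATE For each $j$, choose $\mu_j$ with $\Tr\big[\omega_t\sin\theta\big((M_j-\mu_j)/w\big)\big]=0$
\STATE Run $\mathrm{Test}(\mu,w)$ on the copy
\STATE If it accepts, output $x=\mu$ and stop
\STATE If it rejects with $(j,\pm)$, set $F_t\gets\pm\sin\theta\big((M_j-\mu_j)/w\big)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The trace in line 5 is continuous in $\mu_j$. It is nonnegative at $\mu_j=-\norm{M_j}$ and nonpositive at $\mu_j=\norm{M_j}$, and we take its smallest root in this interval.

We call one pass of the outer loop an \emph{epoch}. Each epoch starts its list $F_1,F_2,\dots$ afresh. Once $w\ge2\max_j\norm{M_j}$, we have $G=0$ and the test accepts. So Algorithm \ref{alg_main} is an instrument with finitely many outcomes.

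\subsection{Bounding the probability that an epoch fails}

\begin{lemma}\label{lem_epoch}
Whatever the state at the start of an epoch, the probability that all its $T$ tests reject is at most $1/16$.
\end{lemma}
\begin{proof}
By linearity, we may assume that the state is a unit vector $\psi$. Let $r=(r_1,\dots,r_T)$ range over sequences of rejection labels, and let $K_r$ be the product of the corresponding operators. We need to bound $\sum_r\norm{K_r\psi}^2$. The operator $F_t$ is determined by the prefix $r_{\le t}$.

Fix $t$ and a prefix $r_{\le t}$, and let $\phi=K_{r_{\le t}}\psi$. By Lemma \ref{lem_test}, $(I-F_t)\phi=0$. The rejecting continuations of this prefix form a partial instrument with disturbance at most $c_1T\gamma/w$. Let $V$ be its dilation. By Lemma \ref{lem_lip},
\[\norm{(I\otimes F_t)V-VF_t}\le\frac{c_2}w\cdot\frac{c_1T\gamma}w\le\frac18.\]
Therefore $\norm{(I\otimes(I-F_t))V\phi}\le\norm\phi/8$. Squaring and summing over the prefixes gives
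\begin{equation}\label{eq_remember}
\sum_r\norm{(I-F_t)K_r\psi}^2\le\frac1{64}\qquad\text{for each }t.
\end{equation}

On the other hand, line 5 ensures that $\Tr[\omega_tF_t]=0$. So for every $r$, Lemma \ref{lem_mmw} gives $\frac1T\sum_t(I-F_t)\ge\frac12I$, and hence
\[\frac14\norm{K_r\psi}^2\le\Big\|\frac1T\sum_t(I-F_t)K_r\psi\Big\|^2\le\frac1T\sum_t\norm{(I-F_t)K_r\psi}^2.\]
Summing over $r$ and using Equation \ref{eq_remember} finishes the proof.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem \ref{thm_main}(a)]
Regard a run that has stopped as applying the trivial instrument $\{I\}$ from then on. By Lemmas \ref{lem_basic} and \ref{lem_test}, the whole algorithm has disturbance
\[\Delta\le\sum_{e\ge0}\frac{c_1T\gamma}{2^ew_0}\le w_0.\]
By Lemma \ref{lem_epoch}, it reaches epoch $e$ with probability at most $16^{-e}$. Its last operation is always an accepting test, so the first part of Lemma \ref{lem_test} gives
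\begin{equation}\label{eq_res}
\sum_jp_j\,\res_j(\rho)^2\le\sum_{e\ge0}16^{-e}\cdot9\cdot4^ew_0^2=12w_0^2.
\end{equation}
By Lemma \ref{lem_basic}, $\sum_jp_j\err_j(\rho)^2\le26w_0^2$, and each shadow changes by at most $w_0$. Since $w_0^2=O(\gamma\log d)$, this and Section \ref{sec_gauss} prove the claim.
\end{proof}

\subsection{Other properties}\label{sec_props}

\paragraph{A known state:} We prove the positive part of Corollary \ref{cor_classical}. Fix $\rho$, and consider all instruments with disturbance at most $w_0$ whose reports satisfy $|x_j|\le\norm{M_j}$. Their vectors $(\res_j(\rho)^2)_j$ form a convex set, since we may choose between two such instruments at random.

Suppose this set contained no vector with all entries below $13w_0^2$. A separating hyperplane would then give a distribution $p$ with $\sum_jp_j\res_j(\rho)^2\ge13w_0^2$ on the whole set, contradicting Equation \ref{eq_res}. So some instrument has $\res_j(\rho)\le4w_0$, and hence $\err_j(\rho)\le5w_0$, for every $j$.

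Now let all $\norm{M_j}\le1$. Let $V$ be the dilation of this instrument, and put $Z_j=\sum_ox_j(o)\ketbra oo\otimes I$ and $M_j'=I\otimes M_j$. Moving $V$ past one factor at a time gives
\[\norm{VM_{j_1}\cdots M_{j_k}-M'_{j_1}\cdots M'_{j_k}V}\le kw_0.\]
The $Z_j$ are contractions that commute with each other and with every $M_i'$. So, replacing one factor at a time from the right,
\[\norm{(M'_{j_1}\cdots M'_{j_k}-Z_{j_1}\cdots Z_{j_k})V\sqrt\rho}_2\le\sum_{l=1}^k\res_{j_l}(\rho)\le4kw_0.\]
Taking inner products with $V\sqrt\rho$ shows that the two moments differ by at most $5kw_0$.

\paragraph{Every observable on every state:} Run the algorithm with all weights $p_j=1$. By Equation \ref{eq_G}, this multiplies $c_1$ by at most $\sqrt m$, and we enlarge $w_0$ accordingly. An accepted vector $\phi$ now has $\norm{h(Y_j)\phi}\le\norm\phi$ for each $j$ separately. The same proof then gives
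\begin{equation}\label{eq_worst}
\max_j\max_\rho\ \err_j(\rho)^2=O(\gamma\sqrt m\log d).
\end{equation}
We show in Section \ref{sec_shadow_lb} that $\Omega(\gamma\sqrt m)$ is necessary for this stronger guarantee when $d\ge m^2$. So the average over $j$ in Theorem \ref{thm_main}(a) cannot be replaced by a maximum. With no bound on $d$, the optimal value of this maximum is $\Theta(m\gamma)$, by Section \ref{sec_gauss} and Theorem \ref{thm_main}(b).

\section{The Lower Bound}

\subsection{Main Idea}

The functional $\pE$ of Lemma \ref{lem_sos} turns the low-degree polynomials into a Hilbert space. Multiplication by the variables gives operators that commute exactly, except near the degree limit. Since that limit is $\Omega(N)$, we have room to switch these operators off gradually, at the cost of commutators of order $1/N$. Slow cutoffs of this kind are familiar from the theory of quasidiagonality \cite{Voi}.

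On low-degree vectors, a constant fraction of the variables can be given definite values, and these values obey the equations. An accurate measurement must reproduce them. It cannot tell well which equations were singled out, so it has to satisfy nearly all of them.

\subsection{From the equations to matrices}

Take the equations of Lemma \ref{lem_sos} with $N$ large, and let $k=\lfloor\alpha N/2\rfloor-2$. Extend $\pE$ linearly to complex functions. For $r\le2k+3$, let $\cH_r$ be the space of functions of degree at most $r$ with inner product $\pE[\bar fg]$, modulo the vectors of norm zero. These spaces are nested. We work in $\cH=\cH_{2k+2}$, which has dimension at most $2^N$, and write $\Pi_r$ for the projector onto $\cH_r$.

Since $z_v^2=1$, multiplication by $z_v$ is a well-defined isometry from $\cH$ into $\cH_{2k+3}$. Let $X_v$ be its compression to $\cH$. This is a Hermitian contraction, and $X_vf=z_vf$ for $f\in\cH_{2k+1}$. Define
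\[\Gamma=\frac1k\sum_{r=k+1}^{2k}\Pi_r,\qquad A_v=\Gamma X_v\Gamma.\]

\begin{lemma}\label{lem_A}
The $A_v$ are Hermitian contractions with $\norm{[A_u,A_v]}\le8/k$. For $f\in\cH_k$, we have $A_vf=z_vf$.
\end{lemma}
\begin{proof}
Let $Q_r=\Pi_r-\Pi_{r-1}$. Since $X_v$ is Hermitian and maps $\cH_r$ into $\cH_{r+1}$, it is block tridiagonal with respect to the $Q_r$. So
\[[X_v,\Pi_r]=Q_{r+1}X_vQ_r-Q_rX_vQ_{r+1}.\]
The operators $Q_{r+1}X_vQ_r$ have mutually orthogonal supports and mutually orthogonal ranges, so their sum is a contraction. Therefore $\norm{[X_v,\Gamma]}\le2/k$, and
\begin{equation}\label{eq_AA}
\norm{A_uA_v-\Gamma^3X_uX_v\Gamma}\le\norm{[X_u,\Gamma^2]}\le4/k.
\end{equation}
The range of $\Gamma$ lies in $\cH_{2k}$, where $X_uX_v$ is multiplication by $z_uz_v$. So $X_uX_v\Gamma=X_vX_u\Gamma$, which gives the commutator bound. The last claim holds because $\Gamma$ is the identity on $\cH_{k+1}$.
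\end{proof}

\subsection{The hard states}

Let $t=\lfloor k/3\rfloor$, and note that $t\le L/8$. Let $J$ be a set of at most $t$ equations, and let $S$ be the set of variables appearing in them. For $a\in\{\pm1\}^S$, define
\[\psi_{J,a}=\prod_{v\in S}\frac{1+a_vz_v}2\in\cH_k,\qquad\rho_J=\sum_a\ketbra{\psi_{J,a}}{\psi_{J,a}}.\]

\begin{lemma}\label{lem_states}
\begin{enumerate}
\item $\rho_J$ is a state, and $A_v\psi_{J,a}=a_v\psi_{J,a}$ for all $v\in S$.
\item If $a$ violates an equation of $J$, then $\psi_{J,a}=0$.
\item If $J'$ is obtained by removing one equation from $J$, then $\rho_{J'}\le8\rho_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
As functions, the $\psi_{J,a}$ are indicators that sum to $1$. So $\norm{\psi_{J,a}}^2=\pE[\psi_{J,a}]$, and these numbers sum to $1$. The eigenvalue equation follows from Lemma \ref{lem_A}.

The squared norms over all $a$ that violate $z_uz_vz_y=b$ sum to $\pE[(1-bz_uz_vz_y)/2]=0$, which gives the second claim.

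Finally, each $\psi_{J',a'}$ is the sum of the $\psi_{J,a}$ over the at most $8$ extensions $a$ of $a'$. The third claim follows by the Cauchy--Schwarz inequality.
\end{proof}

Our random input is drawn as follows. Choose a uniformly random set $J$ of $t$ equations, choose $a$ with probability $\norm{\psi_{J,a}}^2$, and hand over $\psi_{J,a}$, normalized.

\begin{lemma}\label{lem_violate}
Measure the random input with any POVM whose outcome is an assignment $s\in\{\pm1\}^N$. In expectation, $s$ violates at least $t/64$ of the equations in $J$.
\end{lemma}
\begin{proof}
Draw $J$ by first choosing a uniformly random set $J'$ of $t-1$ equations, and then a uniformly random equation $e\notin J'$. The expectation we want is $t\Pr[s\text{ violates }e]$.

Given $J'$ and $e$, the input is $\rho_J\ge\rho_{J'}/8$. So this probability is at least $1/8$ of its value in the experiment where the input is $\rho_{J'}$. In that experiment, $s$ and $e$ are independent given $J'$. Every $s$ violates at least $L/4-t\ge L/8$ equations outside $J'$, so it violates $e$ with probability at least $1/8$.
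\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem \ref{thm_main}(b)]
First suppose that $q$ exceeds a large absolute constant. Take $N=\lfloor q/3\ell\rfloor$, so that $3L\le m$ and $2^N\le d$. Embed $\cH$ in $\C^d$, and extend the $A_v$ by zero.

Put $\lambda=\sqrt{\gamma k/8}$ and $r=\lfloor m/3L\rfloor$. If the variable $v$ appears in $n_v$ equations, put $rn_v$ copies of $\lambda A_v$ on the list of observables. This uses $3Lr\le m$ places, and we fill the rest with zeros. By Lemma \ref{lem_A}, all commutators have norm at most $\gamma$.

Apply any joint measurement to the random input. For each $v$, pick one of its $rn_v$ places at random, and let $s_v$ be the sign of the number reported there. (Take the sign of $0$ to be $+1$, and $s_v=1$ if $n_v=0$.) Since $a$ satisfies all of $J$, each equation of $J$ violated by $s$ contains a variable with $s_v\ne a_v$. So Lemma \ref{lem_violate} gives
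\[\E\sum_{v\in S}n_v\mathbf 1[s_v\ne a_v]\ge t/64.\]
Multiplied by $r$, the left side is the expected number of places, belonging to variables in $S$, at which the reported sign is wrong. At such a place the observable has the definite value $\lambda a_v$, and the report misses it by at least $\lambda$. Hence some input $\rho$ has
\[\frac1m\sum_j\err_j(\rho)^2\ge\frac{\lambda^2rt}{64m}\ge\frac{\lambda^2t}{384L}=\Omega(\gamma q).\]

When $q$ is bounded by a constant, one qubit is enough. Put $\lambda=\sqrt{\gamma/2}$ and list $\lfloor m/2\rfloor$ copies of the pair $\lambda\sigma_x,\lambda\sigma_z$. For any one pair, the two reported signs form a POVM $\{E_s\}$ on the qubit. Take as input a random one of the four eigenstates of $\sigma_x$ and $\sigma_z$. The corresponding sign is wrong with probability
\[\frac12-\frac18\sum_s\Tr[E_s(s_1\sigma_x+s_2\sigma_z)]\ge\frac12-\frac{\sqrt2}4,\]
so the mean squared error is $\Omega(\gamma)$.

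In both cases, $\gamma q\le1/2$ implies $\lambda\le1/2$, and then adding $\lambda I$ makes the observables POVM elements.
\end{proof}

\subsection{Other properties}

\paragraph{No classical description:} This proves the converse in Corollary \ref{cor_classical}. Take the $A_v$ with $N=\lfloor\log_2d\rfloor$, in the state given by the constant function $1$. By Lemma \ref{lem_A}, $bA_uA_vA_y$ has expected value $1$ for every equation. The average of $bx_ux_vx_y$ over the equations is at most $1/2$ on $\{\pm1\}^N$. It is multilinear, so the same bound holds on $[-1,1]^N$. Thus every distribution misses one of these moments by at least $1/2$.

\paragraph{Projectors:} Add one qubit for each variable, and let
\[R_v=A_v\otimes\sigma_z^{(v)}+(I-\Gamma)\otimes\sigma_x^{(v)}.\]
Since $\norm{[A_v,\Gamma]}\le2/k$, we have $\norm{[R_u,R_v]}\le12/k$. By Equation \ref{eq_AA}, $R_v^2$ is within $6/k$ of $(\Gamma^4+(I-\Gamma)^2)\otimes I\ge I/16$. So for large $N$, the spectrum of $R_v$ avoids $[-1/5,1/5]$, and the projector $P_v$ onto its positive part is a fixed smooth function of $R_v$. Applying Lemma \ref{lem_lip} twice gives $\norm{[P_u,P_v]}=O(1/N)$.

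For $v\in S$, the vector $\psi_{J,a}\otimes\ket{0\cdots0}$ is an eigenvector of $2P_v-I$ with eigenvalue $a_v$, so the proof above applies unchanged. We get $m$ projectors with commutators $O(1/m)$ for which every joint measurement has error $\Omega(1)$. In particular, they are at distance $\Omega(1)$ from every commuting family, since measuring such a family is a joint measurement whose error is at most that distance. So the rounding of \cite{CRSV} cannot be extended beyond $\gamma\approx1/m$.

\section{Shadow Tomography with Single-Copy Measurements}

\subsection{Bounding the deviation in expectation}

We use the sequence of Gaussian measurements from Section \ref{sec_gauss}, that is, the idealized measurement of \cite{Sin} applied to one copy at a time. The new point is in the analysis. A step can move a shadow only by increasing the entropy of the copy, and the total increase is at most $\ln d$.

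\begin{lemma}\label{lem_drift}
Apply Gaussian measurements of width $w$ to $M_1,\dots,M_m$ in order, ignoring the outcomes. After any number of these steps, every shadow is within $\gamma\sqrt{m\ln d}/w$ of its initial value.
\end{lemma}
\begin{proof}
By continuity, we may assume that $\rho$ has full rank. The channel in Equation \ref{eq_kick} is obtained by running $\dot\sigma=-\frac12[M,[M,\sigma]]$ for time $1/4w^2$. Joining the steps gives a piecewise smooth path $\sigma_t$ of full-rank states, of duration at most $m/4w^2$. Let $M$ be the observable being measured at time $t$, and put $u(t)=\norm{[M,\sigma_t]}_1$. Then
\[\Big|\frac d{dt}\Tr[M_i\sigma_t]\Big|=\frac12\big|\Tr\big([M,M_i][M,\sigma_t]\big)\big|\le\frac\gamma2u(t).\]

For small $\tau$, the state $\sigma_{t+\tau}$ is the average of $\sigma^\xi=e^{-\ii\xi M}\sigma_te^{\ii\xi M}$ over $\xi\sim\mathcal N(0,\tau)$. Each $\sigma^\xi$ has the same von Neumann entropy $\mathrm S$ as $\sigma_t$. So, by Pinsker's inequality,
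\[\mathrm S(\sigma_{t+\tau})-\mathrm S(\sigma_t)=\E\,\mathrm D(\sigma^\xi\|\sigma_{t+\tau})\ge\frac12\E\norm{\sigma^\xi-\sigma_{t+\tau}}_1^2=\frac\tau2u(t)^2+o(\tau).\]
The last step uses $\sigma^\xi-\sigma_{t+\tau}=-\ii\xi[M,\sigma_t]+O(\xi^2+\tau)$. It follows that $\int u^2\,dt\le2\ln d$. By the Cauchy--Schwarz inequality, the total change in a shadow is at most $\frac\gamma2\sqrt{(m/4w^2)\cdot2\ln d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_shadow}(a)]
The $j$th outcome has mean $\E_\rho[\hat M_j]$, where $\hat M_j$ is a known Hermitian operator. Lemma \ref{lem_drift} holds for all $\rho$, so
\[\|\hat M_j-M_j\|\le\beta,\qquad\text{where }\beta=\gamma\sqrt{m\ln d}/w.\]
This outcome is distributed as a $[0,1]$-valued variable plus independent $\mathcal N(0,w^2)$ noise. By the sub-Gaussian tail bound and a union bound, averaging over $O((1+w^2)\epsilon^{-2}\log(m/\delta))$ copies estimates all $\E_\rho[\hat M_j]$ to within $\epsilon/2$, except with probability $\delta/2$.

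If $\gamma\sqrt{\ln d}\le\epsilon^2$, take $w^2=4m\gamma^2\ln d/\epsilon^2$. Then $\beta=\epsilon/2$, and we are done.

Otherwise, take $w^2=m\gamma\sqrt{\ln d}$, so that $\beta^2=\gamma\sqrt{\ln d}>\epsilon^2$. We remove the bias by measuring each observable $M_j-\hat M_j$ on its own $O(\beta^2\epsilon^{-2}\log(m/\delta))$ fresh copies. By Hoeffding's inequality, this estimates all the biases to within $\epsilon/2$, except with probability $\delta/2$. In both cases the total number of copies is as claimed.
\end{proof}

\subsection{Optimality}\label{sec_shadow_lb}

Let $\Psi(y)=y^2/(1+|y|)$. This function is even and convex, and $\Psi(2y)\le4\Psi(y)$. The following lemma about random subspaces is proved in Appendix \ref{app_random}.

\begin{lemma}\label{lem_random}
For all integers $m,k\ge2$, there are projectors $P_1,\dots,P_m$ of rank $m$ on $\C^{km}$ such that $\norm{[P_i,P_j]}\le8/\sqrt k$ and, for every unit vector $\phi$,
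\[\sum_j\Psi(y_j(\phi))\le120k,\qquad\text{where }y_j(\phi)=k\langle\phi|P_j|\phi\rangle-1.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm_shadow}(b)]
The term $1/\epsilon^2$ is the cost of estimating the bias of one coin. For the other term we compare with the maximally mixed state, as in \cite{CCHL}. For $k\ge2$ and $10\epsilon\le\lambda\le1$ to be chosen, put $\eta=5\epsilon/\lambda\le1/2$ and
\[M_j=\lambda P_j,\qquad\rho_0=\frac I{km},\qquad\rho_j=\frac{I+\eta(kP_j-I)}{km}.\]
The expected values of $M_j$ in $\rho_0$ and $\rho_j$ differ by $\lambda\eta(1-1/k)>2\epsilon$. Let $\mathbb P_j$ be the distribution of the transcript of a correct algorithm on $\rho_j$. By Pinsker's inequality, $\mathrm D(\mathbb P_0\|\mathbb P_j)=\Omega(1)$ for every $j\ge1$.

We may refine each measurement to have rank-one elements. An outcome with direction $\phi$ is then $1+\eta y_j(\phi)$ times as likely under $\rho_j$ as under $\rho_0$. Under $\mathbb P_0$, the variable $y_j(\phi)$ has mean zero given the past. Also, $y-\ln(1+y)\le y^2/(1+y)\le3\Psi(y)$ for $y\ge-1/2$. So for $n$ copies, the chain rule gives
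\begin{equation}\label{eq_KL}
\sum_{j=1}^m\mathrm D(\mathbb P_0\|\mathbb P_j)\le3n\max_\phi\sum_j\Psi(\eta y_j(\phi)).
\end{equation}

If $\gamma\ge800\epsilon^2$, take $k=2$ and $\lambda^2=\gamma/8$. Then $|y_j|\le1$, so $\Psi(\eta y_j)\le2\eta^2\Psi(y_j)$. We get $n=\Omega(m/\eta^2)=\Omega(m\gamma/\epsilon^2)$.

Otherwise, take $\lambda=10\epsilon$ and $k=\lceil(800\epsilon^2/\gamma)^2\rceil$. We get $n=\Omega(m/k)=\Omega(m\gamma^2/\epsilon^4)$.

In both cases the commutators have norm at most $8\lambda^2/\sqrt k\le\gamma$. The bound is trivial if $k>m$, so dimension $m^2$ is enough.
\end{proof}

The same instance shows that the factor $\sqrt m$ in Equation \ref{eq_worst} is needed. For large $m$, take $k=\lfloor m/10^6\rfloor\ge10$, $\lambda^2=\gamma\sqrt k/8$ and $\eta=1/2$. Apply Equation \ref{eq_KL}, with $n=1$, to a joint measurement. For some $j$, its outcomes on $\rho_0$ and $\rho_j$ are then within $0.02$ in total variation distance.

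Suppose that $\err_j\le\lambda/10$ on all states. Both $\rho_0$ and $\rho_j$ commute with $P_j$, and they give it weight $1/k$ and at least $1/2$, respectively. By Chebyshev's inequality, the event $x_j>\lambda/2$ would have probability at most $0.14$ on $\rho_0$ and at least $0.48$ on $\rho_j$. This is a contradiction, so some state has $\err_j^2>\lambda^2/100=\Omega(\gamma\sqrt m)$.

\begin{thebibliography}{99}
\bibitem{Aar} S. Aaronson. Shadow tomography of quantum states. \emph{STOC}, 2018.
\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.
\bibitem{ArK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{AK} E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. \emph{Bell System Technical Journal}, 44, 1965.
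\bibitem{BO} C. B\u{a}descu and R. O'Donnell. Improved quantum data analysis. \emph{STOC}, 2021.
\bibitem{CRSV} R. Chao, B. Reichardt, C. Sutherland, and T. Vidick. Overlapping qubits. \emph{ITCS}, 2017.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem{COPW} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{CV} M. Coudron and T. Vidick. Interactive proofs with approximately commuting provers. \emph{ICALP}, 2015.
\bibitem{Dav} K. R. Davidson. Almost commuting Hermitian matrices. \emph{Math. Scand.}, 56, 1985.
\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{Gri} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259, 2001.
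\bibitem{Has} M. B. Hastings. Making almost commuting matrices commute. \emph{Comm. Math. Phys.}, 291, 2009.
\bibitem{Her} D. Herrera. Constructing nearby commuting matrices for reducible representations of $su(2)$ with an application to Ogata's theorem. arXiv:2212.06012, 2022.
\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{KS} I. Kachkovskiy and Y. Safarov. Distance to normal elements in $C^*$-algebras of real rank zero. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{Li} D. Li. The one and the many: polynomial-time shadow tomography. arXiv:2612.32995, 2026.
\bibitem{MFP} D. McNulty, P. Facchi, and S. Pascazio. Compatibility of Pauli observables. arXiv:2611.06592, 2026.
\bibitem{Oga} Y. Ogata. Approximating macroscopic observables in quantum spin systems with commuting matrices. \emph{J. Funct. Anal.}, 264, 2013.
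\bibitem{Sharp} Optimal error trade-offs for jointly measuring sharp binary observables. arXiv:2612.17628, 2026.
\bibitem{Oza03} M. Ozawa. Universally valid reformulation of the Heisenberg uncertainty principle on noise and disturbance in measurement. \emph{Phys. Rev. A}, 67, 2003.
\bibitem{Oza13} N. Ozawa. Tsirelson's problem and asymptotically commuting unitary matrices. \emph{J. Math. Phys.}, 54, 2013.
\bibitem{Sch} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.
\bibitem{Sin} P. Sinha. Dimension independent and computationally efficient shadow tomography. \emph{STOC}, 2025.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Voi} D. Voiculescu. A note on quasi-diagonal $C^*$-algebras and homotopy. \emph{Duke Math. J.}, 62, 1991.
\end{thebibliography}

\appendix
\section{Random subspaces}\label{app_random}

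\begin{proof}[Proof of Lemma \ref{lem_random}]
Choose the $P_j$ independently and uniformly among the projectors of rank $m$.

We begin with a fixed unit vector $\phi$. The variable $\langle\phi|P_j|\phi\rangle$ is distributed as $B=U/(U+U')$, where $U$ and $U'$ are independent Gamma variables of shapes $m$ and $km-m$. Since $B$ is independent of $U+U'$, we have $\E[U/m\mid B]=kB$. For $y\ge0$, the Chernoff bound gives
\[\Pr[|U/m-1|\ge y]\le2e^{-m(y-\ln(1+y))}\le2e^{-m\Psi(y)/2}.\]
Using Jensen's inequality and then integrating this tail bound, we get
\begin{equation}\label{eq_mgf}
\E\,e^{m\Psi(y_j(\phi))/4}\le\E\,e^{m\Psi(U/m-1)/4}\le3.
\end{equation}

Next, recall that the unit sphere of $\C^D$ has a $1/4$-net $\mathcal T$ of size at most $81^D$, and that $\norm A\le2\max_{\phi\in\mathcal T}|\langle\phi|A|\phi\rangle|$ for every Hermitian $A$ \cite[Chapter 4]{Ver}. By duality, every pure state lies in twice the convex hull of the operators $\pm\ketbra\phi\phi$ with $\phi\in\mathcal T$.

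Take such a net in $\C^{km}$. By Equation \ref{eq_mgf} and Markov's inequality, $\sum_j\Psi(y_j(\phi))\le30k$ on the whole net, except with probability at most $81^{km}3^me^{-7.5km}<0.1$. Now $y_j(\phi)=\Tr[(kP_j-I)\ketbra\phi\phi]$ is linear in $\ketbra\phi\phi$, and $\Psi$ is even and convex with $\Psi(2y)\le4\Psi(y)$. So the sum is at most $120k$ for every unit vector.

Finally, fix $i<j$, condition on $P_i$, and take a net in its range. Since $\Psi(31)>30$, Equation \ref{eq_mgf} shows that $y_j\le31$ on this net, except with probability at most $3\cdot81^me^{-7.5m}$. Summed over all pairs, this probability is less than $0.1$. Outside this event, $\norm{P_iP_jP_i}\le64/k$, and hence
\[\norm{[P_i,P_j]}=\norm{P_iP_j(I-P_i)}\le\norm{P_iP_j}\le8/\sqrt k.\]
So both properties hold together with positive probability.
\end{proof}

\end{document}
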